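\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathrm{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Convergence Rates in Multi-task Portfolio Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan, Wu and Yang (2025) estimate the factor models of several sectors jointly by projection-penalized principal component analysis. They give convergence rates for the resulting error covariance matrix, precision matrix, minimum risk and Sharpe ratio. We give a short proof of these results. It rests on one inequality for the estimated projection matrix, applied to three kinds of test vectors. Apart from a Bernstein inequality for sample means, the proof is elementary. It uses no rotation matrix, no uniform consistency of the estimated factors, no eigenvector perturbation theorem and no Woodbury expansion. It also needs fewer assumptions and gives sharper rates, in which the regularization parameter does not appear.
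\end{abstract}

\noindent\textbf{Keywords}: Multi-task learning, Factor model, Projection matrix, Adaptive thresholding, Minimum variance portfolio

\section{Introduction}

Returns in different sectors of a market are often driven by related factors, so data from one sector may help an investor who builds a portfolio in another. \citet{FWY}, henceforth FWY, exploit this by fitting a factor model to every sector while penalizing the distances between the factor spaces. Their main result concerns a sector with $p$ assets observed over $T$ periods. It states that the error covariance matrix, its inverse and the inverse of the return covariance matrix are estimated in spectral norm at the rate
\begin{equation}\label{eq:old}
\kappa_q\,\omega^{1-q},\qquad
\omega=\sqrt{\frac{\log p}{T}}+\frac1{\sqrt p}+\frac{\lambda(M+\varphi)}{pT^{1/4}}.
\end{equation}
Here $\kappa_q$ measures the sparsity of the error covariance matrix, $\lambda$ is the regularization parameter, $M$ is the number of sectors, and $\varphi\ge0$ measures how far the sector is from the others. Rates for the minimum risk and the Sharpe ratio follow. These statements are Theorems 1--4 of FWY. None of them depends on the basis in which the factors are expressed, which suggests a question: \emph{can they be proved without analyzing the estimation error of the factors themselves?}

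The established route does analyze that error. Following \citet{BN02}, \citet{Bai03} and \citet{FLM13}, one defines a rotation matrix, expands the estimated factors around the rotated true factors, and bounds each term both on average and uniformly in time. One then treats the loadings and the residuals, and finally compares the Woodbury expansions of two inverse matrices. FWY likewise begin with uniform rates for rotated factors and loadings.\footnote{The proofs of FWY are in a supplement that we have not seen. Our account of their approach is based on the main text.}

In this study, we work only with the projection $\hat P$ onto the estimated factor space. The penalty adds a positive semidefinite matrix to the Gram matrix of the returns, so the leading eigenvalues of the sum $V$ are at least $cp$. Hence $cp\|\hat Pv\|\le\|Vv\|$ for every vector $v$. We take for $v$ a vector orthogonal to the factors, the residual of one asset, and a coordinate vector. These three choices give all that we need to know about the estimator.

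The paper contributes the following. (1) We prove Theorems 1--4 of FWY completely in Appendix~\ref{app:main}, using none of their lemmas. (2) The proof replaces $\omega$ by $\sqrt{\log p/T}$, allows a larger $\lambda$, and drops two moment assumptions. (3) With one more short argument, it also covers strong penalization under complete homogeneity, provided the dependence assumptions hold for the pooled data.

This paper is related to earlier simplifications of the theory of unpenalized principal component analysis (PCA). \citet{BN20} shorten the classical proofs by using several equivalent rotation matrices. \citet{FLW18} reduce covariance estimation to entrywise conditions on pilot estimators of the covariance matrix and its leading eigenpairs, and \citet{FWZ18} supply an $\ell_\infty$ eigenvector perturbation theorem for this purpose. From these two papers we take the idea of arguing deterministically once the sample moments are controlled, and from the second the idea of measuring the noise by absolute row sums. \citet{HK26} give an entrywise bound for the estimated common covariance that allows tied eigenvalues. The covariance rates in the last three papers contain the term $p^{-1/2}$. For ordinary PCA, \citet{Liao16} already showed that this term can be removed when $T=o(p^2\log p)$, so we claim no priority for that improvement. For penalties between subspaces, \citet{MGMD26} obtain Frobenius-norm rates for the subspace under independent sub-Gaussian noise. Thresholding requires entrywise bounds instead. Our thresholding step is the standard one of \citet{BL08}, \citet{RLZ09} and \citet{CL11}.

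Section~\ref{sec:model} recalls the model and the estimators, Section~\ref{sec:theory} states the results, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

We write $\|A\|$, $\|A\|_F$ and $A^+$ for the spectral norm, Frobenius norm and Moore--Penrose inverse of $A$, and $\theta_k(A)$ for the $k$-th largest eigenvalue of a symmetric $A$. Recall that the spectral norm of a symmetric matrix is at most its largest absolute row sum. Positive constants $c,C$ may change from line to line and do not depend on $T$ or on the numbers of assets. ``With high probability'' means with probability tending to one as $T\to\infty$.

\section{Multi-sector Factor Model}\label{sec:model}

\subsection{MVP Preliminaries}
Let $p$ excess returns have mean $\mu$, covariance matrix $\Sigma_r$ and precision matrix $\Omega_r=\Sigma_r^{-1}$. The risk and the Sharpe ratio of the minimum variance portfolio (MVP) are
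\begin{equation}\label{eq:mvp}
R_{\min}=\frac1{1_p^\top\Omega_r1_p},\qquad
SR=\frac{1_p^\top\Omega_r\mu}{(1_p^\top\Omega_r1_p)^{1/2}}.
\end{equation}

\subsection{Multi-sector Case}
Sector $m\in\{1,\dots,M\}$ has $p_m$ assets and $K_m$ latent factors, with
\[
r_{it}^{(m)}=b_i^{(m)\top}F_t^{(m)}+e_{it}^{(m)},\qquad i\le p_m,\quad t\le T.
\]
The numbers $M$ and $K_m$ are fixed. We treat $K_m$ as known, since replacing it by a consistent estimator changes nothing with high probability. Let $R^{(m)}$, $B^{(m)}$ and $F^{(m)}$ be the $p_m\times T$, $p_m\times K_m$ and $T\times K_m$ matrices of returns, loadings and factors, and put $X_m=R^{(m)}/\sqrt T$. Once the loadings are profiled out, the criterion of FWY is
\begin{equation}\label{eq:loss}
\sum_{m}\|X_m(I-\Pi_m)\|_F^2+\frac\lambda T\sum_{l<m}\|\Pi_l-\Pi_m\|_F^2,
\end{equation}
where $\Pi_m$ ranges over the orthogonal projections of rank $K_m$ in $\mathbb R^T$. Given a minimizer $(\hat P_1,\dots,\hat P_M)$, the columns of $\hat F^{(m)}/\sqrt T$ are an orthonormal basis of the range of $\hat P_m$, and $\hat B^{(m)}=R^{(m)}\hat F^{(m)}/T$. The choice of basis will not matter.

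Since $\|\Pi_l-\Pi_m\|_F^2=K_l+K_m-2\tr(\Pi_l\Pi_m)$, the projection $\hat P_m$ maximizes $\tr(V_m\Pi_m)$, where
\begin{equation}\label{eq:V}
V_m=X_m^\top X_m+W_m,\qquad W_m=\frac{2\lambda}T\sum_{l\ne m}\hat P_l.
\end{equation}
Thus $\hat P_m$ projects onto the span of $K_m$ leading eigenvectors of $V_m$. From now on we fix a sector and omit the index $m$ unless several sectors are involved.

\subsection{Covariance Matrix Estimation}
Let $\Sigma_e=(\sigma_{ij})$ be the covariance matrix of $e_t=(e_{1t},\dots,e_{pt})^\top$. Its sparsity is measured by $\kappa_q=\max_i\sum_j|\sigma_{ij}|^q$, where $q\in[0,1)$ and $0^0=0$. From the residuals $\hat e_{it}=r_{it}-\hat b_i^\top\hat F_t$, form
\[
s_{ij}=\frac1T\sum_t\hat e_{it}\hat e_{jt},\quad
\hat\psi_{ij}=\frac1T\sum_t(\hat e_{it}\hat e_{jt}-s_{ij})^2,\quad
\tau_{ij}=C_\tau\vartheta\,\hat\psi_{ij}^{1/2},\quad
\vartheta=\sqrt{\frac{\log p}T}.
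\]
The symmetric matrix $\hat\Sigma_e=(\hat\sigma_{ij})$ has diagonal entries $s_{ii}$ and off-diagonal entries $\xi_{ij}(s_{ij})$. The thresholding rule $\xi_{ij}$ vanishes on $[-\tau_{ij},\tau_{ij}]$ and satisfies $|\xi_{ij}(z)-z|\le\tau_{ij}$ for all $z$. With $\hat\Sigma_f$ the sample covariance matrix of the $\hat F_t$, set
\[
\hat\Sigma_r=\hat B\hat\Sigma_f\hat B^\top+\hat\Sigma_e,\qquad
\hat\Omega_r=\hat\Sigma_r^{-1},\qquad
\hat\mu=\frac1T\sum_t\hat B\hat F_t.
\]
Substituting $\hat\Omega_r$ and $\hat\mu$ into \eqref{eq:mvp} gives $\hat R_{\min}$ and $\widehat{SR}$.

\section{Asymptotic Theory}\label{sec:theory}

The following assumptions concern only the sector under study.

\begin{assumption}\label{a1}
The eigenvalues of $B^\top B/p$ lie in $[c,C]$.
\end{assumption}

\begin{assumption}\label{a2}
(a) The process $(F_t,e_t)$ is strictly stationary, with $\E e_t=0$ and $\E F_te_t^\top=0$.
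(b) $\theta_p(\Sigma_e)\ge c$, $\max_i\sum_j|\sigma_{ij}|\le C$ and $\min_{i,j}\var(e_{it}e_{jt})\ge c$.
(c) $\E F_tF_t^\top=I_K$.
(d) For some $\gamma_1,\gamma_2>0$ and all $i,k$ and $s>0$, $\Pr(|e_{it}|>s)\le\exp(-cs^{\gamma_1})$ and $\Pr(|F_{kt}|>s)\le\exp(-cs^{\gamma_2})$.
\end{assumption}

\begin{assumption}\label{a3}
The strong mixing coefficients of $(F_t,e_t)$ satisfy $\alpha(k)\le\exp(-ck^{\gamma_3})$ for some $\gamma_3>0$.
\end{assumption}

\begin{assumption}\label{a4}
$\max_i\|b_i\|\le C$.
\end{assumption}

These conditions are implied by Assumptions 1--4 of FWY, whose moment conditions 4(b) and 4(c) we do not need. For results involving $\Omega_r$ we also use the spiked structure $\theta_K(\Sigma_r)\ge cp$, which FWY state as a feature of their model. It says that $\cov(F_t)$ is nondegenerate.\footnote{This is automatic when $\E F_t=0$. In general it must be understood as part of the model, because Theorem~\ref{t2} is false without it. Take identical sectors, so that the estimator is ordinary PCA, with $T\asymp p^{3/2}$, $F_t=(1+\zeta_t,1-\zeta_t)^\top/\sqrt2$, and all $\zeta_t,e_{it}$ independent standard normal. Then $\theta_2(\Sigma_r)=1$. But $\hat B\hat\Sigma_f\hat B^\top$ is a two-dimensional compression of the sample covariance matrix of the returns, whose least eigenvalue is at least $1-o_p(1)$. By Theorem~\ref{t1}, $\theta_2(\hat\Sigma_r)\ge2-o_p(1)$.}
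With $\gamma^{-1}=3\gamma_1^{-1}+1.5\gamma_2^{-1}+\gamma_3^{-1}+1$, our growth conditions are
\begin{equation}\label{eq:growth}
\log p=o(T^{\gamma/6}),\qquad T=O(p^2),\qquad 0\le\lambda=O(p\sqrt T).
\end{equation}
FWY impose the first condition together with $T=o(p^2)$ and $\lambda=o(pT^{1/4})$.

Let $x_1^\top,\dots,x_p^\top$ be the rows of $X$, let $x_0=1_T/\sqrt T$, and let $P$ be the orthogonal projection onto the column space of $F$. The vector $x_0$ plays the role of an extra asset with constant return. It lets us treat means and covariances together.

\begin{lemma}\label{l1}
Under Assumptions \ref{a1}--\ref{a4} and \eqref{eq:growth}, with high probability,
\begin{equation}\label{eq:key}
\|\hat Pv\|\le C\Big(\frac1p\sum_{j=1}^p|x_j^\top v|+\frac{\|v\|}{\sqrt T}\Big)\qquad\text{for all }v\in\mathbb R^T,
\end{equation}
and the following bounds hold:
\begin{itemize}
\item[(a)] $\|\hat P-P\|^2\le C\vartheta$;
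\item[(b)] $|x_i^\top(\hat P-P)x_j|\le C\vartheta$ for $0\le i,j\le p$;
\item[(c)] $|\hat b_i^\top\hat F_t|\le C\big(1+p^{-1}\sum_{j=1}^p|r_{jt}|\big)$ for $1\le i\le p$ and $t\le T$.
\end{itemize}
\end{lemma}

Part (b) says that estimating the factor space changes each residual covariance by at most the order of the threshold. Parts (a) and (c) are crude, but they suffice to control the scales $\hat\psi_{ij}$. Lemma~\ref{l1} takes the place of the rates for rotated factors and loadings in FWY, which we neither use nor reprove. We now state the main results in terms of
\[
\delta=\kappa_q\,\vartheta^{1-q}.
\]

\begin{theorem}\label{t1}
Suppose that the conditions of Lemma~\ref{l1} hold, that $\delta=o(1)$, and that the constant $C_\tau$ is large enough. Then
\[
\|\hat\Sigma_e-\Sigma_e\|=O_p(\delta),\qquad\|\hat\Sigma_e^{-1}-\Sigma_e^{-1}\|=O_p(\delta).
\]
\end{theorem}

\begin{theorem}\label{t2}
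In the spiked model, under the conditions of Theorem~\ref{t1},
\[
\|\hat\Omega_r-\Omega_r\|=O_p(\delta).
\]
\end{theorem}

To obtain relative errors for the portfolio, we fix the orders of the two quantities in \eqref{eq:mvp}.

\begin{assumption}\label{a5}
$R_{\min}\asymp p^{1-\eta}$ for a constant $\eta$ with $p^{2-\eta}\delta=o(1)$.
\end{assumption}

\begin{assumption}\label{a6}
$1_p^\top\Omega_r\mu\asymp p^{1-\phi}$ for a constant $\phi$ with $p^{\phi-1}\delta=o(1)$.
\end{assumption}

\begin{theorem}\label{t3}
Under the conditions of Theorem~\ref{t2} and Assumption~\ref{a5},
\[
|\hat R_{\min}/R_{\min}-1|=O_p(p^{2-\eta}\delta).
\]
\end{theorem}

\begin{theorem}\label{t4}
Under the conditions of Theorem~\ref{t3} and Assumption~\ref{a6},
\[
|\widehat{SR}/SR-1|=O_p\big((p^{2-\eta}+p^{\phi-1})\delta\big).
\]
\end{theorem}

In both hypotheses and conclusions, Theorems 1--4 of FWY have the larger rate \eqref{eq:old} in place of $\delta$, and $p^\phi$ in place of $p^{\phi-1}$. They therefore follow by applying the theorems above to each sector.

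\begin{remark}
The gain of a factor $p$ in Theorem~\ref{t4} matters. Its proof shows that $1_p^\top\Omega_r\mu=O(1)$, so $\phi\ge1$, and the requirement $p^\phi\kappa_q\omega^{1-q}=o(1)$ cannot be met. By contrast, when $\eta=2$ and $\phi=1$, Theorem~\ref{t4} requires only $\delta=o(1)$.
\end{remark}

\begin{remark}
The proofs of Theorems \ref{t1}--\ref{t4} use the penalty only through $0\preceq W\preceq(2\lambda M/T)I$. They therefore apply also to every iterate of Algorithm 1 of FWY, and to a data-driven $\lambda\in[0,Cp\sqrt T]$.
\end{remark}

We turn finally to complete homogeneity with a strong penalty. Let $n=\sum_mp_m$, and number all assets $1,\dots,n$ so that those of the sector under study come first. Here we impose Assumptions \ref{a2} and \ref{a3} on the pooled panel. FWY print them sector by sector, but the pooled version is the one needed for their comparison with pooled PCA through \citet{FLM13}.

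\begin{lemma}\label{l2}
Let $F^{(1)}=\dots=F^{(M)}$. Suppose that every sector satisfies Assumptions \ref{a1} and \ref{a4} with $p_m\to\infty$, and that the pooled panel satisfies Assumptions \ref{a2} and \ref{a3}. Suppose also that $\log n=o(T^{\gamma/6})$, $T=O(n^2)$ and $\lambda\ge cnT$. Then the conclusions of Lemma~\ref{l1} hold with $p^{-1}\sum_{j=1}^p$ replaced by $n^{-1}\sum_{j=1}^n$.
\end{lemma}

\begin{theorem}\label{t5}
Theorems \ref{t1}--\ref{t4} remain true when the conditions of Lemma~\ref{l1} are replaced by those of Lemma~\ref{l2}.
\end{theorem}

This gives the conclusions of Theorems 5 and 6 of FWY without their term $n^{-1/2}$. The benefit of sharing information is that $T=O(p^2)$ is weakened to $T=O(n^2)$.

\section{Conclusion}\label{sec:con}
The covariance and portfolio rates for projection-penalized PCA follow from the single inequality \eqref{eq:key}. Under a moderate penalty, that inequality is immediate from the eigenvalue equation. Under a strong penalty with shared factors, it follows by adding the sector-level inequalities, since the penalty terms then cancel.

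\appendix
\section{Proofs of the Main Results}\label{app:main}

Throughout, $T$ is large. Note that $\vartheta\to0$ and $T^{-1/2}\le\vartheta\le C\delta$, because $\kappa_q\ge\sigma_{11}^q\ge c$.

\subsection{Sample Moments}\label{sec:mom}
We use the following Bernstein inequality \citep[Theorem 1 with Remarks 1 and 3]{MPR11}. Let $Y_t$ be a centered stationary sequence with $\alpha(k)\le\exp(-ck^{\gamma_3})$ and $\Pr(|Y_t|>s)\le\exp(1-cs^a)$ for all $s>0$. Suppose that $\beta^{-1}:=a^{-1}+\gamma_3^{-1}>1$. Then, with $C$ depending only on $c$, $a$ and $\gamma_3$,
\[
\Pr\Big(\Big|\sum_{t=1}^TY_t\Big|\ge x\Big)\le Te^{-x^\beta/C}+2e^{-x^2/(CT)}\qquad(T\ge4,\ x>1).
\]

Define asset $0$ by $r_{0t}=1$, $b_0=\E F_t$ and $e_{0t}=1-b_0^\top F_t$, and extend the notation $\sigma_{ij}=\E e_{it}e_{jt}$ to it. Assumption~\ref{a2} gives $\|b_0\|\le1$, $\E F_te_{0t}=0$, $\sigma_{00}\le1$ and $\sigma_{0j}=0$ for $j\ge1$.

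Consider the products of any two of $F_{1t},\dots,F_{Kt},e_{0t},\dots,e_{pt}$, squares included, together with the products $e_{it}^2e_{jt}^2$ for $i,j\ge1$. After centering, they satisfy the tail condition uniformly whenever $a^{-1}\ge\max(4/\gamma_1,2/\gamma_2)$. We may therefore take $\beta=\gamma/2$. Let $x$ be a large multiple of $\sqrt{T\log p}$. Then $x^\beta\ge T^{\gamma/4}\gg\log(pT)$, so the sample mean $\bar Y$ of each product satisfies
\begin{equation}\label{eq:bern}
\Pr(|\bar Y-\E\bar Y|>C\vartheta)\le p^{-4}.
\end{equation}
There are $O(p^2)$ products. Hence, with high probability, all their sample means are within $C\vartheta$ of their expectations. We work on this event.

Put $Q=I-P$, $z_i=Qx_i$, $\Gamma=F^\top F/T$ and $g_i=T^{-1}\sum_tF_te_{it}$. Then $\Gamma=I+O(\vartheta)$ and $g_i=O(\vartheta)$. Uniformly in $0\le i,j\le p$, it follows that
\begin{equation}\label{eq:oracle}
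\begin{aligned}
x_i^\top Px_j&=(\Gamma b_i+g_i)^\top\Gamma^{-1}(\Gamma b_j+g_j)=b_i^\top b_j+O(\vartheta),\\
z_i^\top z_j&=T^{-1}\textstyle\sum_te_{it}e_{jt}-g_i^\top\Gamma^{-1}g_j=\sigma_{ij}+O(\vartheta).
\end{aligned}
\end{equation}
In particular, $\|x_i\|\le C$ and $\theta_K(XPX^\top)\ge\theta_K(BB^\top)-Cp\vartheta\ge cp$. Since $\sum_j|\sigma_{ij}|\le C$ and $1/p\le C\vartheta$, we also have
\begin{equation}\label{eq:rows}
\max_{0\le i\le p}\frac1p\sum_{j=1}^p|z_i^\top z_j|\le C\vartheta,\qquad\frac1p\|XQ\|^2\le C\vartheta.
\end{equation}
The second bound follows from the first, because $XQX^\top$ has entries $z_i^\top z_j$.

\subsection{Proof of Lemma~\ref{l1}}\label{sec:l1}
As $W\succeq0$, we have $\theta_K(V)\ge\theta_K(XX^\top)\ge\theta_K(XPX^\top)\ge cp$. Since $\hat P$ projects onto $K$ leading eigenvectors of $V$,
\[
cp\|\hat Pv\|\le\|Vv\|=\Big\|\sum_{j=1}^p(x_j^\top v)x_j+Wv\Big\|
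\le C\sum_{j=1}^p|x_j^\top v|+\frac{2\lambda M}T\|v\|.
\]
With $\lambda=O(p\sqrt T)$, this is \eqref{eq:key}. Now put $D=\hat P-P$. Expanding $D^2$ shows that
\begin{equation}\label{eq:id}
D=\hat PQ+Q\hat P-D^2.
\end{equation}

(a) Take a unit vector $v$ in the range of $Q$. By Cauchy--Schwarz, $p^{-1}\sum_j|x_j^\top v|\le p^{-1/2}\|XQ\|$. So \eqref{eq:key} and \eqref{eq:rows} give $\|\hat PQ\|^2\le C\vartheta$. Since $\tr D=0$, the trace of \eqref{eq:id} yields $\|D\|_F^2=2\|\hat PQ\|_F^2\le2K\|\hat PQ\|^2\le C\vartheta$.

(b) Take $v=z_i$. Since $x_j^\top z_i=z_j^\top z_i$, \eqref{eq:key} and \eqref{eq:rows} give $\|\hat Pz_i\|\le C\vartheta$. By \eqref{eq:id},
\[
x_i^\top Dx_j=x_i^\top\hat Pz_j+x_j^\top\hat Pz_i-x_i^\top D^2x_j=O(\vartheta).
\]

(c) Let $v$ be $\sqrt T$ times the $t$-th coordinate vector. Then $x_j^\top v=r_{jt}$ and $\hat b_i^\top\hat F_t=x_i^\top\hat Pv$, so the claim follows from \eqref{eq:key}.\qed

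\subsection{Proof of Theorem~\ref{t1}}
We first check that the thresholds are of order $\vartheta$. For a series $y=(y_t)_{t\le T}$, write $|y|_k=(T^{-1}\sum_t|y_t|^k)^{1/k}$. The residual series of asset $i$ is $\hat e_{i\cdot}=\sqrt T(I-\hat P)x_i$. Its error is
\[
a_i:=\hat e_{i\cdot}-e_{i\cdot}=-\sqrt TDx_i-Pe_{i\cdot}.
\]
Lemma~\ref{l1}(a) and $|Pe_{i\cdot}|_2^2=g_i^\top\Gamma^{-1}g_i$ give $|a_i|_2\le C\sqrt\vartheta$. We also have $a_{it}=b_i^\top F_t-\hat b_i^\top\hat F_t$. So Lemma~\ref{l1}(c) gives $|a_{it}|\le Ch_t$, where $h_t=1+\|F_t\|+p^{-1}\sum_j|r_{jt}|$. By Minkowski's inequality $\E h_t^6\le C$. By Cauchy--Schwarz,
\[
\max_i|a_i|_4^4\le\max_i|a_i|_2\,|a_i|_6^3\le C\sqrt\vartheta\,|h|_6^3=o_p(1).
\]
As $\max_i|e_{i\cdot}|_4\le C$, the series $(\hat e_{it}\hat e_{jt})_t$ and $(e_{it}e_{jt})_t$ differ by $o_p(1)$ in $|\cdot|_2$, uniformly in $i,j$. So do their sample standard deviations. Hence $\hat\psi_{ij}=\var(e_{it}e_{jt})+o_p(1)$ uniformly, and with high probability $c\le\hat\psi_{ij}\le C$ for all $i,j$.

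Next, $s_{ij}=z_i^\top z_j-x_i^\top Dx_j$. By \eqref{eq:oracle} and Lemma~\ref{l1}(b), $|s_{ij}-\sigma_{ij}|\le C_0\vartheta$ for a constant $C_0$. If $C_\tau$ is large enough, then $2C_0\vartheta\le\tau_{ij}\le C\vartheta$. Thus $|\hat\sigma_{ij}-\sigma_{ij}|\le C\vartheta$ for all $i,j$. If $|\sigma_{ij}|\le C_0\vartheta$, then $i\ne j$ and $|s_{ij}|\le\tau_{ij}$, so $\hat\sigma_{ij}=0$. Therefore
\[
|\hat\sigma_{ij}-\sigma_{ij}|\le C\min(|\sigma_{ij}|,\vartheta)\le C|\sigma_{ij}|^q\vartheta^{1-q}.
\]
Summing along rows gives $\|\hat\Sigma_e-\Sigma_e\|\le C\delta$ with high probability. Since $\delta\to0$, we get $\hat\Sigma_e\succeq cI$. The identity $\hat\Sigma_e^{-1}-\Sigma_e^{-1}=\hat\Sigma_e^{-1}(\Sigma_e-\hat\Sigma_e)\Sigma_e^{-1}$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{t2}}
We stay on the event of the preceding proof. Write $\Sigma_r=G+\Sigma_e$ and $\hat\Sigma_r=\hat G+\hat\Sigma_e$, where $G=B\cov(F_t)B^\top$ and $\hat G=\hat B\hat\Sigma_f\hat B^\top$. From the definitions,\footnote{We use the divisor $T$ in $\hat\Sigma_f$. The divisor $T-1$ would change $\hat G_{ij}$ by $O(1/T)$, which is harmless.}
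\[
\mu_i=b_i^\top b_0,\quad G_{ij}=b_i^\top b_j-\mu_i\mu_j,\qquad
\hat\mu_i=x_i^\top\hat Px_0,\quad\hat G_{ij}=x_i^\top\hat Px_j-\hat\mu_i\hat\mu_j.
\]
By \eqref{eq:oracle} and Lemma~\ref{l1}(b), all entries of $\hat\mu-\mu$ and of $\Delta=\hat G-G$ are $O(\vartheta)$. Hence
\begin{equation}\label{eq:G}
\|\hat\mu-\mu\|\le C\sqrt p\,\vartheta,\qquad\|\Delta\|\le Cp\vartheta.
\end{equation}
The spiked structure gives $\theta_K(G)\ge cp$, and then $\theta_K(\hat G)\ge cp$ by \eqref{eq:G}. So $G$ and $\hat G$ are positive semidefinite of rank $K$, with $\|G^+\|,\|\hat G^+\|\le C/p$. The matrices $\Omega_r$ and $\hat\Omega_r$ have bounded norm, and so do
\[
J=\Omega_rG=I-\Omega_r\Sigma_e,\qquad\hat J=\hat\Omega_r\hat G=I-\hat\Omega_r\hat\Sigma_e.
\]
Let $\Pi=GG^+$ and $\hat\Pi=\hat G\hat G^+$ be the projections onto the two ranges. Then $\Omega_r\Pi=JG^+$ and $\hat\Omega_r\hat\Pi=\hat J\hat G^+$ have norm at most $C/p$. Since $(I-\hat\Pi)\Delta(I-\Pi)=0$, we have $\Delta=\hat\Pi\Delta+(I-\hat\Pi)\Delta\Pi$. Consequently,
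\[
\Omega_r-\hat\Omega_r=\hat\Omega_r(\hat\Sigma_e-\Sigma_e)\Omega_r+(\hat\Omega_r\hat\Pi)\Delta\Omega_r+\hat\Omega_r(I-\hat\Pi)\Delta(\Pi\Omega_r).
\]
The three terms have norms at most $C\delta$, $C\vartheta$ and $C\vartheta$.\qed

\subsection{Proofs of Theorems \ref{t3} and \ref{t4}}
We have $|1_p^\top(\hat\Omega_r-\Omega_r)1_p|\le Cp\delta$ and $1_p^\top\Omega_r1_p\asymp p^{\eta-1}$. So $1_p^\top\hat\Omega_r1_p$ has relative error $O(p^{2-\eta}\delta)=o(1)$. Taking reciprocals proves Theorem~\ref{t3}.

The range of $G$ is that of $B$ and contains $\mu$. Likewise, the range of $\hat G$ contains $\hat\mu$. Hence
\[
\Omega_r\mu=JG^+\mu,\qquad\hat\Omega_r\hat\mu=\hat J\hat G^+\hat\mu.
\]
The three factors have norms $O(1)$, $O(1/p)$ and $O(\sqrt p)$. Their estimation errors are $O(\delta)$, $O(\vartheta/p)$ and $O(\sqrt p\,\vartheta)$. The first error bound comes from the two preceding proofs, and the third is in \eqref{eq:G}. The second follows from \eqref{eq:G} and the identity of \citet{Wedin73},
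\[
\hat G^+-G^+=-\hat G^+\Delta G^++(\hat G^+)^2\Delta(I-\Pi)+(I-\hat\Pi)\Delta(G^+)^2,
\]
which is checked by substituting $\Delta=\hat G-G$. Thus $|1_p^\top\Omega_r\mu|\le C$ and $|1_p^\top\hat\Omega_r\hat\mu-1_p^\top\Omega_r\mu|\le C\delta$. The numerator of $\widehat{SR}$ therefore has relative error $O(p^{\phi-1}\delta)$, and its denominator has relative error $O(p^{2-\eta}\delta)$. This proves Theorem~\ref{t4}.\qed

\section{Proofs under Complete Homogeneity}

\subsection{Proof of Lemma~\ref{l2}}
In this proof $X$ is the $n\times T$ matrix that stacks $X_1,\dots,X_M$, while $\vartheta=\sqrt{\log p/T}$ still refers to the sector under study.

\emph{Sample moments.} The derivations of \eqref{eq:bern} and \eqref{eq:oracle} did not use $T=O(p^2)$. So \eqref{eq:oracle} holds within the sector, and it holds for the pooled panel with $\sqrt{\log n/T}$ in place of $\vartheta$. With high probability, therefore, $\|x_j\|\le C$ and $\|g_j\|^2\le C\log n/T=o(\vartheta)$ for all $j\le n$, and $\theta_K(X_mPX_m^\top)\ge cp_m$ for all $m$.

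Let $d_{ij}=T^{-1}\sum_te_{it}e_{jt}-\sigma_{ij}$. For a stationary sequence, the inequality of \citet{Dav68} states that $|\cov(Y_0,Y_k)|\le C\{\alpha(k)\E Y_0^4\}^{1/2}$. It gives $\E d_{ij}^2\le C/T$. The bound \eqref{eq:bern} applies to every $d_{ij}$, so by Cauchy--Schwarz
\[
\E\sum_{i=0}^p\frac1n\sum_{j=1}^n|d_{ij}|\,\mathbf 1\{|d_{ij}|>C\vartheta\}\le\frac C{p\sqrt T},\qquad
\frac1n\E\|(d_{ij})_{1\le i,j\le n}\|_F\le\frac C{\sqrt T}.
\]
Both bounds are $o(\vartheta)$. Recall that $z_i^\top z_j=\sigma_{ij}+d_{ij}-g_i^\top\Gamma^{-1}g_j$ and $1/n\le C\vartheta$. By Markov's inequality, with high probability,
\begin{equation}\label{eq:rows2}
\max_{0\le i\le p}\frac1n\sum_{j=1}^n|z_i^\top z_j|\le C\vartheta,\qquad\frac1n\|XQ\|^2\le C\vartheta.
\end{equation}

\emph{The projection inequality.} Put $\nu=2\lambda/T\ge cn$ and $D_m=\hat P_m-P$. Compare \eqref{eq:loss} at its minimizer with its value at $(P,\dots,P)$, and apply \eqref{eq:id} to each $D_m$. This gives
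\[
\sum_m\|X_mD_m\|_F^2+\frac\nu2\sum_{l<m}\|\hat P_l-\hat P_m\|_F^2
\le2\sum_m\tr(X_m\hat P_mQX_m^\top).
\]
The right side is at most $2KM\|X\|\|XQ\|=o(n)$. Hence $\|X_m\hat P_m-X_mP\|=o(\sqrt n)$, and so $\theta_K(X_m\hat P_mX_m^\top)\ge cp_m-o(n)$. For a unit vector $u$ in the range of $\hat P_m$, it follows that
\[
u^\top V_mu=\|X_mu\|^2+\nu\sum_{l\ne m}\big(1-\|(\hat P_m-\hat P_l)u\|^2\big)\ge cp_m+\nu(M-1)-o(n).
\]
The last expression is thus a lower bound for $\theta_K(V_m)$.

Fix $v$ and let $y_m=\|\hat P_mv\|$. As in Section~\ref{sec:l1},
\[
\theta_K(V_m)\,y_m\le\|V_mv\|\le C\sum_{j=1}^n|x_j^\top v|+\nu\sum_{l\ne m}y_l.
\]
Inserting the lower bound and rearranging gives
\[
cp_my_m+\nu\sum_l(y_m-y_l)\le\rho:=C\sum_{j=1}^n|x_j^\top v|+o(n)\,y_{\max},
\]
where $o(n)$ does not depend on $v$ or $m$. Summing over $m$ cancels the terms in $\nu$ and gives $cn\,y_{\min}\le M\rho$. Choosing $m$ with $y_m=y_{\max}$ gives $\nu(y_{\max}-y_{\min})\le\rho$. Thus $y_{\max}\le C\rho/n$. Absorbing the term $o(1)\,y_{\max}$, we obtain
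\[
\max_m\|\hat P_mv\|\le\frac Cn\sum_{j=1}^n|x_j^\top v|.
\]
This implies the pooled version of \eqref{eq:key}. Parts (a)--(c) follow from the same three test vectors as in Section~\ref{sec:l1}, with \eqref{eq:rows2} in place of \eqref{eq:rows}.\qed

\subsection{Proof of Theorem~\ref{t5}}
The proofs of Theorems \ref{t1}--\ref{t4} use the last two conditions in \eqref{eq:growth} only through Lemma~\ref{l1}(a)--(c). Use Lemma~\ref{l2} instead, and take $h_t=1+\|F_t\|+n^{-1}\sum_{j=1}^n|r_{jt}|$, which again satisfies $\E h_t^6\le C$.\qed

\end{document}
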